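# On the attractors of the generalized Weiszfeld algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized Weiszfeld algorithm for a positively weighted sum of $\lambda$-th powers of Euclidean distances may fail to converge when $\lambda>3$. We ask where its iterates go in this range. We prove that its attractor has Hausdorff dimension at most $\lambda-2$, whatever the number of demand points and the dimension of the space, and that its largest possible topological dimension is $\lceil\lambda\rceil-3$. There is an instance in which the algorithm permutes the points of a closed manifold of dimension $k\ge1$ if and only if $\lambda>k+3$. For every $\lambda>4$ there is a planar instance in which the iterates accumulate on an entire closed curve. For $\lambda=4$ we find exactly which instances converge from every starting point. In all other instances almost every starting point leads to a unique cycle of length two.

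**Keywords** Location · Weber problem · Weiszfeld · Attractor · Hausdorff dimension

## 1 Introduction

A facility is to be located so as to minimize a weighted sum of powers of its distances to $n$ demand points. For the first power this is the Weber problem, which is solved by the iteration of Weiszfeld (1937). Cooper (1968) extended the iteration to other powers. Drezner (2009) studied it for general costs under the name generalized Weiszfeld algorithm (GWA). The descent proofs of Morris (1981) and Drezner (2009) apply to powers up to 2.

For large powers the iteration can fail. Chen (1984) proposed a modified step size, and Brimberg and Love (1992) found a similar failure for $\ell_p$ distances. Drezner (2009) gave a two-point example that oscillates for powers of 3 or more, and reported that none of 70 random planar problems converged for the fourth power. We know of no description of the failure beyond local instability and such examples. In this paper we ask how large a set the iterates can wander on.

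Let $A_1,\dots,A_n\in\mathbb R^m$ be the demand points, with weights $w_i>0$ that sum to one, and let $d_i(X)=|X-A_i|$. The objective function is

$$f(X)=\sum_{i=1}^n w_i d_i(X)^\lambda .\tag{1}$$

Throughout the paper $\lambda>3$ and $q=\lambda-2>1$. The GWA is $X_{j+1}=T(X_j)$, where

$$T(X)=\frac1{Z(X)}\sum_{i=1}^n w_i d_i(X)^qA_i,\qquad Z(X)=\sum_{i=1}^n w_i d_i(X)^q .\tag{2}$$

After one step the iterates lie in the convex hull $C$ of the demand points. We may therefore assume that these points affinely span $\mathbb R^m$, $m\ge1$. Then $Z>0$ and $T$ is continuously differentiable. Since $\nabla f=\lambda Z(X)(X-T(X))$, the only fixed point of $T$ is the minimizer $X^*$ of the strictly convex function $f$.

The *attractor* of the GWA is

$$K=\bigcap_{j\ge0}T^j(C).\tag{3}$$

It is compact, satisfies $T(K)=K$, and contains all limit points of all sequences of iterates.

In Sect. 2 we bound the dimension of $K$ in terms of $\lambda$ alone, and deduce that $T$ can permute the points of a closed $k$-dimensional manifold only if $\lambda>k+3$. In Sect. 3 we show that this threshold is exact for every $k\ge1$. Section 4 settles the case $\lambda=4$, and Sect. 5 gives a chaotic example for $\lambda\ge7$.

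We use the dimension theorem of Douady and Oesterlé (1980). Combining it with a weight function is an idea of Leonov (see Boichenko et al. 1998), and excluding invariant curves by contraction of area goes back to Bendixson and to Smith (1986). The new ingredient in Sect. 2 is an inequality showing that the step size $1/Z$ of the GWA is itself a suitable weight.

## 2 A dimension bound

Let $\sigma_1\ge\dots\ge\sigma_m$ denote the singular values of a matrix.

**Lemma 1** *For every $X$,*

$$\sum_{l=1}^m\sigma_l(DT(X))\le q\left(\frac{Z(T(X))}{Z(X)}\right)^{1/q}.\tag{4}$$

*The inequality is strict for $X\in C$, $X\ne X^*$. The matrix $-DT(X^*)$ is symmetric and positive definite, with trace $q$.*

*Proof* Let $Y=T(X)$. Differentiating (2) gives

$$DT(X)=-\frac q{Z(X)}\sum_i w_i d_i(X)^{q-2}(Y-A_i)(X-A_i)^{\top},\tag{5}$$

where a term with $d_i(X)=0$ is zero. Taking $X=Y=X^*$ proves the last statement.

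The sum of the singular values is a norm, and its value at $uv^\top$ is $|u||v|$. By Hölder's inequality the left side of (4) is therefore at most

$$\frac q{Z(X)}\sum_i w_i d_i(X)^{q-1}d_i(Y)\le \frac q{Z(X)}Z(X)^{1-1/q}Z(Y)^{1/q}.$$

Suppose that equality holds for some $X\in C$. Then, for some $c>0$, the function $h(A)=|Y-A|^2-c^2|X-A|^2$ vanishes at all demand points. If $c\le1$, then $h$ is convex, so $|Y-X|^2=h(X)\le0$. If $c\ge1$, then $h$ is concave, so $-c^2|X-Y|^2=h(Y)\ge0$. In both cases $X=Y=X^*$. □

For $s=l+t\le m$, with $l\ge0$ an integer and $0<t\le1$, let $\omega_s=\sigma_1\cdots\sigma_l\sigma_{l+1}^t$. This function measures the expansion of $s$-dimensional volume, and $\omega_s(LM)\le\omega_s(L)\omega_s(M)$. The theorem of Douady and Oesterlé (1980) states: *if $\Phi$ is a $C^1$ map, $K$ is compact, $\Phi(K)=K$ and $\max_K\omega_s(D\Phi)<1$, then the Hausdorff dimension of $K$ is at most $s$.*

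**Lemma 2** *Let $q\le m$ and $X\in C$. Unless both $q=m$ and $X=X^*$,*

$$\omega_q(DT(X))<\frac{Z(T(X))}{Z(X)}.\tag{6}$$

*Proof* Write $q=l+t$ as above. The weighted inequality of the means gives

$$\omega_q\le\left(\frac{\sigma_1+\dots+\sigma_l+t\sigma_{l+1}}q\right)^q .$$

For $X\ne X^*$ apply Lemma 1. At $X^*$ the $m$ singular values are positive and sum to $q$, so the numerator is less than $q$ when $q<m$. □

Let $\mathcal H^s$ denote $s$-dimensional Hausdorff measure.

**Theorem 1** *For every instance, $\mathcal H^{\lambda-2}(K)=0$. Hence the Hausdorff dimension of $K$ is at most $\lambda-2$, and its topological dimension is at most $\lceil\lambda\rceil-3$. For every $\lambda>3$ the last bound is attained.*

*Proof* If $q>m$, then $\mathcal H^q$ vanishes on $\mathbb R^m$.

Let $q=m$. If $K$ had positive volume, then $T(K)=K$, the area formula and (6) would give

$$\int_K\frac{dX}{Z(X)}\le\int_K\frac{|\det DT(X)|}{Z(T(X))}\,dX<\int_K\frac{dX}{Z(X)} .$$

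Let $q<m$. By compactness, (6) remains true on $C$ when its right side is multiplied by some constant $\vartheta<1$. Multiplying along the iterations gives

$$\omega_q(DT^j(X))\le\vartheta^j\,\frac{\max_CZ}{\min_CZ},\qquad X\in C .$$

Fix $j$ for which the right side is less than one. By continuity, $\max_C\omega_s(DT^j)<1$ for some $s<q$. The Douady–Oesterlé theorem, applied to $T^j$, gives $\mathcal H^q(K)=0$.

In all cases $\mathcal H^{\lceil q\rceil}(K)=0$. By Szpilrajn's theorem (Hurewicz and Wallman 1941, Chap. VII), this implies that the topological dimension of $K$ is at most $\lceil q\rceil-1=\lceil\lambda\rceil-3$.

Finally, let $m=\lceil q\rceil-1$ and take the vertices of a regular simplex with equal weights. By (5), $DT(X^*)=-(q/m)I$, and $q/m>1$. A small ball $B\subset C$ centered at $X^*$ therefore satisfies $T(B)\supset B$, and so $B\subset K$. □

A cycle of the GWA is a finite set whose points are permuted by $T$. We now consider the analogue in higher dimensions.

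**Theorem 2** *Let $\Gamma\subset\mathbb R^m$ be a compact connected topological manifold without boundary, of dimension $k\ge1$. If $T$ permutes the points of $\Gamma$, then $\lambda>k+3$.*

*Proof* We have $\Gamma\subset C$, and $T|_\Gamma$ is a homeomorphism. Collapsing the complement of a coordinate ball gives a map $\psi$ from $\Gamma$ to the unit sphere of $\mathbb R^{k+1}$ whose degree modulo 2 is one. Thus $\psi$ is not null-homotopic in $\mathbb R^{k+1}\setminus\{0\}$. Choose a polynomial map $\Psi:\mathbb R^m\to\mathbb R^{k+1}$ with $|\Psi-\psi|<1/2$ on $\Gamma$.

Let $|p|\le1/2$, and suppose that $p\notin\Psi(T^j(C))$ for some $j$. Then $\Psi\circ T^j-p$ maps the convex set $C$ into $\mathbb R^{k+1}\setminus\{0\}$, so its restriction to $\Gamma$ is null-homotopic there. Composing with $(T|_\Gamma)^{-j}$ shows that the same holds for $\Psi-p$. But on $\Gamma$ the straight homotopy from $\Psi-p$ to $\psi$ avoids the origin, a contradiction.

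The sets $T^j(C)$ are compact and nested, so $\Psi(K)$ contains the ball $|p|\le1/2$. Since $\Psi$ is Lipschitz on $C$, we get $\mathcal H^{k+1}(K)>0$. By Theorem 1, $k+1<\lambda-2$. □

### 2.1 Comments

1. The bounds do not involve $n$, $m$ or the weights. For $3<\lambda\le4$ the attractor is at most one-dimensional, in the topological sense, in a space of any dimension.
2. No smoothness of $\Gamma$ is assumed in Theorem 2. In particular, quasi-periodic motion on a $k$-dimensional torus is impossible for $3<\lambda\le k+3$.

## 3 On the existence of invariant spheres

Let $m=k+1\ge2$ and $\lambda>k+3$, so that $q>m$. We temporarily allow the demand to be a finite positive measure $\mu$ on the shell $1\le|A|\le2$. The sums in (1) and (2) become integrals, and we write $T_\mu$ for the resulting map. The function $F=f/\lambda$ satisfies

$$\nabla F=Z(X)(X-T_\mu(X)),\qquad \Delta F=(q+m)Z .\tag{7}$$

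Let $\mu_0$ be the uniform probability measure on the unit sphere. By symmetry, $T_{\mu_0}(\rho e)=-g(\rho)e$ for unit vectors $e$ and a scalar function $g$.

**Lemma 3** *We have $g'(0)=q/m$. The function $g$ has exactly one positive fixed point $\rho_0$, with $\rho_0<1$ and $0<g'(\rho_0)<1$. The iterates under $g$ of every $\rho>0$ converge to $\rho_0$.*

*Proof* Put $c=-e\cdot A$ and $r^2=|\rho e-A|^2=1+\rho^2+2\rho c$. Then $g=W/Z$, where $Z=\int r^q\,d\mu_0$ and $W=\int cr^q\,d\mu_0$. Thus $g$ is the mean of $c$ under the weights $r^q$, and $0<g<1$ for $\rho>0$.

The derivative $g'$ is the covariance of $c$ and $q(\rho+c)/r^2$ under these weights. For $\rho<1$ the latter function increases strictly with $c$. Hence $g'>0$ on $[0,1)$, and $g'(0)=q/m$.

By (7), $F'=\rho Z+W$. The formula for $\Delta F$, and direct differentiation of $Z$ and $W$, give respectively

$$\rho Z'+W'=qZ-(m-1)W/\rho,\qquad (1+\rho^2)Z'+2\rho W'=q(\rho Z+W).$$

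Solving for $Z'$ and $W'$ we obtain, on $(0,1)$,

$$g'=q-(m-1)\frac g\rho-(\rho+g)\frac{(q+2m-2)g-q\rho}{1-\rho^2}.$$

Therefore $u=g-\rho$ satisfies $u'=\alpha+\beta u$, where $\beta$ is continuous on $(0,1)$ and

$$\alpha(\rho)=q-m-\frac{4(m-1)\rho^2}{1-\rho^2}.$$

The function $\alpha$ is first positive and then negative, so $u\exp(-\int\beta)$ first increases and then decreases. Also, $u>0$ near 0 and $u<0$ for $\rho\ge1$. Hence $u$ has exactly one positive zero $\rho_0$, and $u'(\rho_0)=\alpha(\rho_0)<0$. The last statement follows because $g$ maps $(0,\infty)$ into $(0,1)$ and is increasing on $(0,1)$. □

We use the following case of the persistence theorem for normally hyperbolic manifolds (Hirsch et al. 1977, Theorem 4.1). *Let $\Phi$ be a smooth diffeomorphism near a compact smooth submanifold $\Gamma$. Suppose that it maps $\Gamma$ isometrically onto itself and uniformly contracts the normal directions. Then $\Gamma$ has a neighborhood $V$ with the following properties. Every map sufficiently close to $\Phi$ in $C^3$ restricts to a diffeomorphism of a $C^2$ manifold, which is $C^1$-close to $\Gamma$ and depends continuously on the map. Every orbit starting in $V$ is asymptotic to an orbit on this manifold.*

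**Lemma 4** *There is a convex neighborhood $\mathcal U$ of $\mu_0$, in the topology of weak convergence, such that for $\mu\in\mathcal U$ the map $T_\mu$ permutes the points of a $C^2$ sphere $\Gamma_\mu$ of dimension $k$. Every orbit starting in $|X|\le2$, other than at the minimizer, is asymptotic to an orbit on $\Gamma_\mu$.*

*Proof* The map $T_\mu$ depends continuously on $\mu$, uniformly on $|X|\le2$ and in $C^3$ on compact subsets of $|X|<1$. By Lemma 3 the persistence theorem applies to $T_{\mu_0}$ and the sphere $|X|=\rho_0$. This gives $\Gamma_\mu$ and $V$.

Since $DT_{\mu_0}(0)=-(q/m)I$, there is a small open ball $B$ around the origin on which $T_\mu$ expands all distances by a fixed factor greater than one, for all $\mu$ near $\mu_0$. For such $\mu$ the minimizer lies in $B$, so every other orbit leaves $B$. By Lemma 3, a fixed power of $T_{\mu_0}$ maps the compact set $\{|X|\le2\}\setminus B$ into the interior of $V$. The same is then true of $T_\mu$ for $\mu$ near $\mu_0$. □

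**Theorem 3** *Let $k\ge1$ and $\lambda>k+3$. There is an instance in $\mathbb R^{k+1}$, with finitely many demand points, for which $T$ permutes the points of a $C^2$ sphere of dimension $k$. This sphere attracts every starting point in $C$ other than $X^*$.*

*Proof* The neighborhood $\mathcal U$ contains measures with finite support. □

### 3.1 Filling a closed curve

For $\mu_0$ the invariant sphere consists of cycles of length two. We show that in the plane the iterates can be made to rotate.

**Theorem 4** *For every $\lambda>4$ there is a planar instance, with finitely many demand points, and a simple closed $C^2$ curve $\Gamma$ with the following property. From every starting point in $C$ other than $X^*$, the set of limit points of the GWA is all of $\Gamma$.*

*There are also planar instances, for arbitrarily large $N$, in which every such starting point leads to a cycle of length exactly $N$.*

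*Proof* Let $m=2$ and use polar coordinates $X=\rho e^{i\theta}$ and $A=Re^{i\varphi}$. By (7),

$$T_\mu(X)=-(P+iQ)e^{i\theta},\qquad P=\frac{\partial_\rho F}Z-\rho,\qquad Q=\frac{\partial_\theta F}{\rho Z}.\tag{8}$$

For $\mu\in\mathcal U$, the curve $\Gamma_\mu$ is parametrized by $\theta$, and $T_\mu$ acts on it as an orientation-preserving $C^2$ diffeomorphism. Its rotation number is continuous in $\mu$ and equals $1/2$ at $\mu_0$. We construct a measure for which it differs from $1/2$.

*Step 1: the available perturbations.* Let $\chi_R$ be the uniform probability measure on the circle of radius $R\in[1,2]$, and let $c_j=(-1)^j\binom{\lambda/2}j$. Expand
$$|X-A|^\lambda=R^\lambda(1-X/A)^{\lambda/2}(1-\bar X/\bar A)^{\lambda/2}.$$
For $\rho<1$ and $l\ge1$, the measure $e^{il\varphi}\chi_R$ contributes $p_{l,R}(\rho)e^{il\theta}$ to $F$, where

$$p_{l,R}(\rho)=\frac{R^\lambda}\lambda\sum_{j\ge0}c_jc_{j+l}(\rho/R)^{2j+l}.$$

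Because $\lambda>4$, none of $c_0,c_1,c_2,c_3$ is zero.

Suppose that a linear functional of $(p,p',p'')(\rho_0)$ vanishes at $p=p_{1,R}$ for all $R\in[1,2]$. Comparing powers of $R$ shows that it vanishes at $\rho$, $\rho^3$ and $\rho^5$. Their Wronskian is nonzero, so the functional is zero. We can therefore choose $R_1,R_2,R_3$ for which the three vectors $(p_{1,R_j},p_{1,R_j}',p_{1,R_j}'')(\rho_0)$ are independent. Since $c_0c_2\ne0$, we can also choose $R_4$ with $p_{2,R_4}(\rho_0)\ne0$.

Fix a small $\eta>0$ and let $\bar\mu=\mu_0+\eta\sum_{j=1}^4\chi_{R_j}\in\mathcal U$. This measure is rotation invariant. Its radial map has a fixed point $\bar\rho$ near $\rho_0$ with slope $\gamma\in(0,1)$, and both choices above remain valid at $\bar\rho$. Let $\bar Z$ be its value of $Z$ on the circle $\rho=\bar\rho$. On that circle $\partial_\rho F=2\bar\rho\bar Z$.

Write $F_j$ and $Z_j$ for the contributions of a signed measure $\nu_j$ to $F$ and $Z$. By Step 1 so far, there is a real $\nu_1$, with bounded density with respect to $\bar\mu$, for which $F_1$, $\partial_\rho F_1$ and $\partial_\rho^2F_1$ are any prescribed combinations of $\cos\theta$ and $\sin\theta$ on $\rho=\bar\rho$. Since $\lambda Z_1=\Delta F_1$, we may prescribe $Z_1$ in place of $\partial_\rho^2F_1$. We require, on that circle,

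$$F_1=0,\qquad \partial_\rho F_1=\sin\theta,\qquad 2\bar\rho Z_1=\sin\theta+(1+\gamma)\bar Z\cos\theta .\tag{9}$$

Using $R_4$, we similarly choose $\nu_2$ with $F_2=-\frac14\sin2\theta$ on that circle. For small $\epsilon>0$, the measure $\mu_\epsilon=\bar\mu+\epsilon\nu_1+\epsilon^2\nu_2$ is positive and belongs to $\mathcal U$.

*Step 2: the rotation number of $\mu_\epsilon$.* Consider the strip
$$\rho=\bar\rho+\epsilon\cos\theta+\tau,\qquad |\tau|\le\epsilon^{3/2}.$$
By (9), on $\rho=\bar\rho$ the derivative of $P$ with respect to $\epsilon$ at $\epsilon=0$ is
$$(\partial_\rho F_1-2\bar\rho Z_1)/\bar Z=-(1+\gamma)\cos\theta .$$
Hence, uniformly in the strip,

$$P=\bar\rho-\epsilon\cos\theta+\gamma\tau+O(\epsilon^2),$$

$$\partial_\theta F=\epsilon(\epsilon\cos\theta+\tau)\cos\theta-\tfrac12\epsilon^2\cos2\theta+O(\epsilon^3)=\tfrac12\epsilon^2+O(\epsilon^{5/2}).$$

By (8), the next iterate has coordinates

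$$\theta^+=\theta+\pi+\frac{\epsilon^2}{2\bar\rho^{\,2}\bar Z}+O(\epsilon^{5/2}),\qquad \tau^+=\gamma\tau+O(\epsilon^2).\tag{10}$$

For small $\epsilon$ the strip is therefore mapped into itself. By Lemma 4, the limit points of an orbit in the strip lie on $\Gamma_{\mu_\epsilon}$. So an orbit on $\Gamma_{\mu_\epsilon}$ stays in the strip, and by (10) the rotation number exceeds $1/2$.

*Step 3: finitely many demand points.* Approximate $\mu_0$ and $\mu_\epsilon$ by finitely supported measures in $\mathcal U$ with different rotation numbers. The segment joining these measures lies in $\mathcal U$ and consists of finitely supported measures. Along it, the rotation number takes every value in an interval.

At an irrational value, Denjoy's theorem shows that every orbit on $\Gamma_\mu$ is dense in $\Gamma_\mu$. At a rational value with reduced denominator $N$, every orbit on $\Gamma_\mu$ tends to a cycle of length $N$ (for both facts see Katok and Hasselblatt 1995, Chaps. 11–12). Lemma 4 completes the proof. □

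## 4 The fourth power of the distance

Let $\lambda=4$, the largest exponent for which Theorem 2 excludes such curves. Define

$$G(X,Y)=\sum_i w_i d_i(X)^2d_i(Y)^2 .$$

By (2),

$$G(X,Y)=G(X,T(X))+Z(X)\,|Y-T(X)|^2 .\tag{11}$$

The function $G$ is symmetric and $Z$ is bounded away from zero. It follows from (11) that $G$ is coercive, and that its critical points are the pairs with $Y=T(X)$ and $X=T(Y)$. The next lemma uses a symmetric energy in the manner familiar from threshold networks (Goles and Olivos 1980).

**Lemma 5** *For every starting point, $X_{j+2}-X_j\to0$.*

*Proof* By symmetry and (11),
$$G(X_j,X_{j+1})-G(X_{j+1},X_{j+2})=Z(X_{j+1})|X_{j+2}-X_j|^2 .$$
The left sides have a finite sum because $G\ge0$. □

Let $S(U)=\sum_iw_i(A_i-U)(A_i-U)^\top$, with eigenvalues $\kappa_1\ge\dots\ge\kappa_m>0$. Put

$$D(U)=\kappa_1-(\kappa_2+\dots+\kappa_m),\qquad H(U)=f(U)-\max\{D(U),0\}^2 .$$

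Expanding the product that defines $G$ gives

$$G(U-V,U+V)=f(U)+|V|^4-2V^\top\big(2S(U)-\operatorname{tr}S(U)\,I\big)V .\tag{12}$$

The largest eigenvalue of the matrix in parentheses is $D(U)$, and the other eigenvalues are not positive. Hence $H(U)$ is the minimum of (12) over $V$. Although $G$ need not be convex, $H$ is.

**Lemma 6** *The function $H$ is continuously differentiable and strictly convex. Where $D\le0$, we have $\nabla H=\nabla f$.*

*Proof* Where $D>0$, the eigenvalue $\kappa_1$ is simple and $H$ is smooth. Since $D$ is locally Lipschitz, $\max\{D,0\}^2$ is $C^1$, with zero gradient where $D\le0$.

Let $D(U)>0$. Use the eigenvectors of $S(U)$ as axes, and write $A_i-U=(t_i,h_i)$ and an increment as $\xi=(\alpha,\beta)$, with $t_i,\alpha\in\mathbb R$ and $h_i,\beta\in\mathbb R^{m-1}$. The components of vectors in $\mathbb R^{m-1}$ are indexed by $l=2,\dots,m$. Denote weighted averages over $i$ by $E$, and let $\bar t=Et$, $\bar h=Eh$. Then $E(th)=0$ and $D=Et^2-E|h|^2$.

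The second-order perturbation formula for a simple eigenvalue gives

$$D(U+\xi)=D+2(\bar h\cdot\beta-\bar t\alpha)+\alpha^2-|\beta|^2+2\sum_{l\ge2}\frac{(\bar t\beta_l+\alpha\bar h_l)^2}{\kappa_1-\kappa_l}+O(|\xi|^3).$$

Since $\kappa_1-\kappa_l\ge D$, the quadratic term of $D(U+\xi)^2$ is at most

$$2D(\alpha^2-|\beta|^2)+4(\bar h\cdot\beta-\bar t\alpha)^2+4|\bar t\beta+\alpha\bar h|^2 .$$

The quadratic term of $f(U+\xi)$ is

$$2|\xi|^2E(t^2+|h|^2)+4\alpha^2Et^2+4E(h\cdot\beta)^2 .$$

Subtracting, the quadratic term of $H(U+\xi)$ is at least

$$4|\xi|^2E(t-\bar t)^2+4\alpha^2E|h-\bar h|^2+4E\big((h-\bar h)\cdot\beta\big)^2 .$$

This is positive for $\xi\ne0$, because the demand points affinely span $\mathbb R^m$.

Along any line, the derivative of $H$ is thus continuous and strictly increasing on each interval where $D>0$. Outside these intervals it equals the strictly increasing derivative of $f$. It is therefore strictly increasing on the whole line. □

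**Theorem 5** *Let $\lambda=4$.*

(a) *If the largest eigenvalue of $S(X^*)$ is at most half of its trace, then the GWA converges to $X^*$ from every starting point.*

(b) *Otherwise $T$ has exactly one cycle of length two. Every sequence of iterates converges to this cycle or to $X^*$, and the starting points that lead to $X^*$ form a set of measure zero.*

*Proof* Since $G$ is coercive, $H$ attains its minimum. By Lemma 6 it has exactly one critical point $U^*$.

Cycles of length two are the critical points of (12) with $V\ne0$, up to the sign of $V$. The derivative with respect to such a $V$ vanishes exactly when $D(U)>0$ and $V$ is a leading eigenvector of $S(U)$ with $|V|^2=D(U)$. This $V$ minimizes (12), so the gradient of (12) with respect to $U$ equals $\nabla H(U)$. There is therefore one cycle of length two if $D(U^*)>0$, and none otherwise.

By Lemma 6, if either $D(U^*)\le0$ or $D(X^*)\le0$, then $U^*=X^*$. So the cycle exists exactly in case (b).

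By Lemma 5, the limit points of the bounded sequence $X_{2j}$ are fixed points of $T^2$. There are at most three of these, and $X_{2j+2}-X_{2j}\to0$. Hence $X_{2j}$ converges.

It remains to prove the statement about measure zero. By (5), $DT(X^*)=-2S(X^*)/\operatorname{tr}S(X^*)$. In case (b) one eigenvalue is less than $-1$ and the others lie in $(-1,0)$. Split a vector as $(\xi_1,\xi')$ accordingly.

In a small closed ball $B$ around $X^*$, if the difference of two points satisfies $|\xi_1|\ge|\xi'|$, then so does the difference of their images, and $|\xi_1|$ grows by a fixed factor greater than one. The compact set of points whose iterates never leave $B$ therefore meets each line parallel to the first axis at most once. By Fubini's theorem it has measure zero.

The map $T$ is rational and $\det DT(X^*)\ne0$, so preimages of null sets are null. Every starting point that leads to $X^*$ lies in a preimage of the above set under some $T^j$. □

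In the plane the cycle can be written down.

**Corollary 1** *Let $\lambda=4$ and $m=2$. Regard the demand points as complex numbers, with the origin at their center of gravity, and let*

$$\Pi(z)=z^2-\frac{\sum_iw_i|A_i|^2A_i}{\sum_iw_i|A_i|^2}\,z-\sum_iw_iA_i^2 .\tag{13}$$

*If $\Pi$ has a double zero, the GWA converges to it from every starting point. Otherwise, from almost every starting point, the GWA converges to the cycle formed by the two zeros of $\Pi$.*

*Proof* The value $G(X,Y)$ is the squared norm of the monic polynomial $(z-X)(z-Y)$ for the inner product $\sum_iw_ip_1(A_i)\overline{p_2(A_i)}$. The polynomial $\Pi$ is orthogonal to $1$ and $z$, so it is the unique monic quadratic of least norm. Its zeros thus minimize $G$. By the proof of Theorem 5, the minimizing pair is $(X^*,X^*)$ in case (a) and the cycle in case (b). □

For fixed weights, the discriminant of (13) is a real-analytic function of the demand points, and it is positive for distinct real points. It therefore vanishes only on a null set of instances. With probability one, a planar instance with uniformly distributed demand points thus fails to converge from almost every starting point, however large $n$ is. This accounts for the results for $\lambda=4$ in Table 1 of Drezner (2009).

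## 5 An example

An attractor of low dimension need not carry simple motion. Let $\lambda\ge7$ and $m=1$. Take the demand points $-1,0,1$ with weights proportional to $1,\,2\eta^{-q},\,1$. The map $T$ is odd, and for $0\le X\le1$,

$$-T(X)=\frac{(1+X)^q-(1-X)^q}{(1+X)^q+(1-X)^q+2(X/\eta)^q}\in[0,1].$$

As $\eta\to0$, the map $v\mapsto-T(\eta v)/\eta$ converges to $h(v)=qv/(1+v^q)$, uniformly on bounded subsets of $[0,\infty)$.

Choose $v_0\in(1/q,1)$ with $h(v_0)=1$. Then $h^2(v_0)=q/2$. Since $q\ge5$, we have $(q/2)^{q-3}>4$, and so $h^3(v_0)<1/q$. Thus

$$h^3(v_0)<v_0<h(v_0)<h^2(v_0).$$

These strict inequalities persist for $-T$ at the point $\eta v_0$ when $\eta$ is small. By the theorem of Li and Yorke (1975), they imply that $-T$ has cycles of every length in $[0,1]$, and uncountably many orbits that approach no cycle. Since $T^j=(-1)^j(-T)^j$, the GWA for these three demand points has cycles of every even length, and uncountably many starting points whose iterates approach no cycle.

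## 6 Summary

For $\lambda>3$, the exponent alone limits the size of the set on which the generalized Weiszfeld algorithm can wander.

1. The attractor has Hausdorff dimension at most $\lambda-2$, and its largest possible topological dimension is $\lceil\lambda\rceil-3$.
2. The algorithm can permute the points of a closed manifold of dimension $k\ge1$ exactly when $\lambda>k+3$. For every $\lambda>4$ there are planar instances in which it accumulates on an entire closed curve, and others in which it tends to arbitrarily long cycles.
3. For $\lambda=4$ every sequence of iterates tends to the optimum or to a unique cycle of length two. One eigenvalue decides which instances converge from every starting point.

For $3<\lambda<4$ we have excluded closed curves whose points are permuted by the algorithm, but not cycles of length greater than two. We expect that there are none, and leave this question open.
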